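\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cX}{\mathcal X}
\newcommand{\fm}{\mathfrak m}

\title{Almost Every Log-Log Convex Signomial\\ with Rational Exponents is a Geometric Program}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A signomial with negative coefficients can be log-log convex without being in a form that a geometric programming solver accepts. For every finite set of real exponents, we determine, up to the boundary of an explicit convex cone, which signomials equal the optimal value of one finite geometric program on the entire positive orthant. For rational exponents, this holds for every interior point of the cone of log-log convex signomials. For general exponents, log-log convexity must be replaced by a stronger condition that depends on the rational relations among the exponents. When there are no such relations, only posynomials are representable, even if exponentials and logarithms are allowed as atoms. The boundary cannot be included, because every order of contact with a tangent must be a power of two. The proof converts a failure of representability into a superadditive derivation at a possibly infinite point, and excludes this derivation one order of magnitude at a time.
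\end{abstract}

\section{Introduction}

Fix a finite set $A\subset\R^n$. A signomial supported on $A$ is a function
\[
f(x)=\sum_{\alpha\in A}c_\alpha x^\alpha,\qquad x\in\R^n_{++},
\]
which we identify with its coefficient vector $c\in\R^A$. It is a \emph{posynomial} if $c$ is nonnegative and nonzero, and a \emph{monomial} is a posynomial with one term. A geometric program (GP) minimizes a posynomial subject to constraints $P\le1$ with $P$ a posynomial. Such a program is convex in logarithmic coordinates because posynomials are \emph{log-log convex}, meaning that $y\mapsto\log P(e^y)$ is convex~\cite{BKVH}.

Many signomials with negative coefficients are also log-log convex. Zheng, Sakos and Varvitsiotis~\cite{ZSV} proved that detecting this is strongly NP-hard. Their motivation was that fitted models need not obey the rules of disciplined geometric programming (DGP)~\cite{ADB}. Hardness leaves two possibilities open. A compliant reformulation might exist and be difficult to find, or it might not exist at all. We therefore ask: \emph{Which signomials can be rewritten exactly as geometric programs, when any finite number of auxiliary variables is allowed?}

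The answer depends on arithmetic. For example,
\begin{equation}\label{eq:example}
f_\gamma(x)=x^2+x+x^{-1}+x^{-2}-\tfrac1{20}x^\gamma
\end{equation}
is log-log convex on $\R_{++}$ for every $\gamma\in(0,1)$. We will see that it has an exact GP formulation if and only if $\gamma$ is rational.

\paragraph{Contributions.}
We define a closed convex cone $\cQ_A$ by explicit linear inequalities. Every interior point of $\cQ_A$ has an exact GP formulation on the whole orthant (Theorem~\ref{thm:suff}). No point outside $\cQ_A$ has one, even with exponential and logarithmic atoms (Theorem~\ref{thm:nec}). There is no assumption on the dimension, the exponents or the Newton polytope.

For rational exponents, $\cQ_A$ is the cone of log-log convex signomials, so geometric programming captures all of them outside a null set. For almost every choice of real exponents, the nonzero elements of $\cQ_A$ are just the posynomials (Corollary~\ref{cor:arith}). Some boundary points are not representable (Theorem~\ref{thm:flat}), and recognizing representability is strongly NP-hard (Corollary~\ref{cor:hard}).

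The main difficulty is that finitely many constraints must be exact all the way to infinity. There the terms of $f$ separate into different orders of magnitude, and the curvature vanishes at different rates in different directions. Section~\ref{sec:frame} develops a duality framework for one order of magnitude, and Section~\ref{sec:global} combines all the orders. Section~\ref{sec:obst} treats the obstructions.

\paragraph{Related work.}
Generalized posynomials approximate continuous log-log convex functions on compact log-convex sets~\cite{BKVH,CGP}. An exact formulation exists when some power of $f$ is a posynomial. De Angelis~\cite{DA} and Tan and To~\cite{TT} characterized the polynomials whose large powers have all coefficients positive. That route does not reach $f_{1/2}$, whose $N$th power has a negative coefficient at $x^{2N-3/2}$.

For semidefinite programming, representation theorems for compact positively curved sets are due to Helton and Nie~\cite{HN} and Scheiderer~\cite{Sch}. Our use of weighted squares follows~\cite[Lemma~3.12]{Sch}. Testing representability by maps on a non-Archimedean field is an idea of Bodirsky, Kummer and Thom~\cite{BKT}, and derivations appear as obstructions for semirings in the work of Fritz~\cite{Fr}. Our doubling argument is akin to Reznick's mediated sets~\cite{Rez}. The necessity proof combines a slack factorization in the sense of~\cite{GPT} with the differential forms of Ax~\cite{Ax}. Powers of two also occur in error bounds for convex quadratic systems~\cite{WP}.

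\section{Representation Problems and Duality Framework}\label{sec:frame}

\subsection{Exact representation: definition and characterization}

\begin{problem}[\textsc{GP-Representability}]
Given a positive signomial $f$, decide whether there are finitely many posynomials $P_j$, with arbitrary real exponents, such that for all $(x,t)\in\R_{++}^{n+1}$,
\[
f(x)\le t\iff \exists z\in\R_{++}^N:\ P_j(x,t,z)\le1\ \text{ for all }j.
\]
\end{problem}

Let $\cG_A$ be the set of such $f$ supported on $A$. Let $\cG_A^{\exp}\supseteq\cG_A$ be the set obtained by allowing constraints $\exp(P)\le M$, where $M$ is a monomial and $P$ is a posynomial or zero. This larger class contains every positive signomial on $A$ that is a DGP expression in sums, products, powers, maxima, differences, exponentials, logarithms, entropy, spectral radii and resolvents. Indeed, the epigraph or hypograph of each of these atoms has such a description.

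Put $E(s)=e^s-1-s$. Call $\theta:A\to\R$ \emph{$\Q$-affine} if $\sum n_\alpha\theta(\alpha)=0$ whenever integers $n_\alpha$ satisfy $\sum n_\alpha=0$ and $\sum n_\alpha\alpha=0$. Define
\[
\cQ_A=\Bigl\{c\in\R^A:\ \sum_{\alpha\in A}c_\alpha x^\alpha E(\theta(\alpha))\ge0\ \text{ for all $x\in\R_{++}^n$ and all $\Q$-affine $\theta$}\Bigr\}.
\]
Define $\cL_A$ in the same way, using only the functions $\theta(\alpha)=\alpha\cdot z+s$. These are closed convex cones, and $\R_+^A\subseteq\cQ_A\subseteq\cL_A$. Theorems~\ref{thm:suff} and~\ref{thm:nec} together say that
\begin{equation}\label{eq:main}
\operatorname{int}\cQ_A\ \subseteq\ \cG_A\ \subseteq\ \cG_A^{\exp}\ \subseteq\ \cQ_A.
\end{equation}

The nonzero elements of $\cL_A$ are exactly the log-log convex signomials. To see this, first let $s\to\infty$, which gives $f\ge0$. If $f(x)>0$ and $a$ is the gradient of $\log f(e^y)$ at $\log x$, the defining inequality reads
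\[
e^sf(xe^z)\ge f(x)(1+s+a\cdot z).
\]
It holds for all $s$ if and only if the tangent inequality $f(xe^z)\ge f(x)e^{a\cdot z}$ holds.

\subsection{Lifting to rational exponents}\label{sec:lift}

Choose a basis $\gamma_1,\dots,\gamma_r$ of the additive group generated by $A$, and use it to identify $A$ with a subset of $\Z^r$. Then $f(x)=F(u)$, where $u_i=x^{\gamma_i}$ and $F$ is a Laurent polynomial on $\Omega=\R^r_{++}$. As $x$ varies, $\log u$ fills a linear subspace $Y\subseteq\R^r$. The $\Q$-affine functions become the restrictions of affine functions on $\R^r$. Thus $c\in\cQ_A$ means that
\begin{equation}\label{eq:hyp}
\sum_{\alpha\in A}c_\alpha e^{\alpha\cdot y}E(\alpha\cdot z+s)\ge0\qquad(y\in Y,\ z\in\R^r,\ s\in\R).
\end{equation}
For positive $f$, this says that the tangent monomials of $F$ at points of $e^Y$ lie below $F$ on all of $\Omega$.

Until the end of Section~\ref{sec:global}, and in Appendices~\ref{app:frame} and~\ref{app:global}, monomials and posynomials are functions on $\Omega$ with \emph{rational} exponents. Let $\cX$ be the closure of $\Omega$ in the compact metrizable space $[0,\infty]^{\Q^r}$, under the embedding $u\mapsto(u^\alpha)_{\alpha\in\Q^r}$.

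\subsection{A duality framework}

Let $R$ be an ultrapower of $\R$ and let $T\in R$ be positive. We write $O(T)$ for an element of $R$ bounded in absolute value by some real multiple of $T$. We write $a\ge-o(T)$ if $a\ge-\delta T$ for every real $\delta>0$, and $a=o(T)$ if this holds for both $a$ and $-a$. Two positive elements are \emph{comparable} if each is $O$ of the other. Constants such as $C,K,\delta,\epsilon$ are always real.

\begin{lemma}[Dual obstruction]\label{lem:dual}
Suppose that $F>0$ on $\Omega$ and $f\notin\cG_A$. Then there are an ultrapower $R$, a point $b$ in the corresponding ultrapower of $e^Y$, and a map $v$ from the positive functions on $\Omega$ to $R$ with the following properties. Writing $V(h)=h(b)v(h)$,
\[
v(hh')=v(h)+v(h'),\qquad V(h+h')\ge V(h)+V(h').
\]
Moreover, $v$ vanishes on monomials, and $V(F)<0$.
\end{lemma}

\begin{proof}
Let $\mathcal S$ be a finite set of positive functions containing $F$ and the coordinates $u_i$. Introduce variables $z_h$ for $h\in\mathcal S$. Impose $z_F\le t$, $z_{u_i}=x^{\gamma_i}$, and $z_c=c$ for constants $c\in\mathcal S$. Also impose
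\[
z_{hh'}=z_hz_{h'},\qquad z_h+z_{h'}\le z_{h+h'}
\]
whenever the three indices belong to $\mathcal S$. These are GP constraints, and the choice $z_h=h(u)$ shows that the epigraph of $f$ is feasible.

Since $f\notin\cG_A$, there is a feasible $z$ over some $b_{\mathcal S}\in e^Y$ with $z_F<F(b_{\mathcal S})$. Put $v_{\mathcal S}(h)=\log(z_h/h(b_{\mathcal S}))$. Within $\mathcal S$, this map satisfies the product rule, and concavity of the logarithm gives the sum rule. It vanishes on constants and coordinates. Now take an ultrafilter on the finite sets $\mathcal S$ that contains $\{\mathcal S:h\in\mathcal S\}$ for each $h$. Let $b$ and $v(h)$ be the classes of $b_{\mathcal S}$ and $v_{\mathcal S}(h)$.
\end{proof}

Fix such a pair $(b,v)$, and let $\tau\in\cX$ be the ultralimit of the points $b_{\mathcal S}$. The map $V$ satisfies the Leibniz rule at $b$. It is nonnegative on posynomials, and adding a posynomial to $h$ cannot decrease $V(h)$. We set $V(0)=0$. The next three lemmas are proved in Appendix~\ref{app:frame}.

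\begin{lemma}[Comparison]\label{lem:compare}
Let $P$ be a posynomial, and let $h$ be a polynomial in the ratios $m/P$, where $m$ runs over the terms of $P$. If $\inf_\Omega h>0$, then $|v(h)|\le Cv(P)$ for a constant $C$.
\end{lemma}

Fix a scale $T>0$ in $R$. Call a posynomial $P$ \emph{controlled} if $v(P)=O(T)$. Let $\cA$ be the algebra of quotients $h_1/h_2$, where $h_1,h_2$ are polynomials in the ratios $m/P$ for controlled $P$ and their terms $m$, and $\inf h_2>0$. These functions extend continuously to $\cX$, and $h(b)-h(\tau)$ is infinitesimal for $h\in\cA$. Let $\fm\subset\cA$ be the ideal of functions vanishing at $\tau$. A \emph{sum of squares} will always mean a sum of squares of elements of $\fm$.

Finitely many controlled posynomials can be replaced by their product. Lemma~\ref{lem:compare} therefore gives $v(h)=O(T)$ whenever $h\in\cA$ and $\inf h>0$. In particular, for fixed $a\in\cA$, $\delta>0$ and $C>\sup a$, and all small $\epsilon>0$,
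\begin{equation}\label{eq:small}
V(\delta-\epsilon a)\ge\epsilon V(C-a)\ge-C_a\epsilon T.
\end{equation}

\begin{lemma}[Squares]\label{lem:squares}
If $h\in\cA$ is nonnegative and is a sum of squares modulo $\fm^3$, then $V(h+\delta)\ge-o(T)$ for every $\delta>0$.
\end{lemma}

Call $s\in\fm$ \emph{free} if $v(C+s)$ and $v(C-s)$ are both $o(T)$ for some $C>\sup|s|$. The next lemma allows us to treat free functions as if they were zero.

\begin{lemma}[Localization]\label{lem:local}
Let $\cF$ be a set of free functions, with common zero set $Z\subseteq\cX$. Let $G,Q\in\cA$ and $\psi\in\fm$ satisfy the following conditions.
\begin{enumerate}
\item[(i)] $G\ge0$ on $\cX$, and $G\ge Q$ on $Z$.
\item[(ii)] $Q$ is positive on $\Omega\cup\{\tau\}$, and $V(Q)=O(T)$.
\item[(iii)] $\psi$ is positive on $\Omega$ or identically zero, and $V(\psi)\ge-o(T)$.
\item[(iv)] $G-Q-\psi$ is a sum of squares modulo the ideal $\fm^3+(\cF)$.
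\end{enumerate}
Then $V(G+\delta)\ge V(Q)-o(T)$ for every $\delta>0$.
\end{lemma}

\section{Global Representability}\label{sec:global}

We now sort the terms of $F$ by their size at $b$ and apply Lemma~\ref{lem:local} once for each relevant size. Dividing $F$ by a monomial preserves both \eqref{eq:hyp} and the sign of $V(F)$. We may thus assume that $0\in A$ and that $b^\alpha\le1$ for all $\alpha\in A$. Put
\[
p=\sum_{\alpha\in A}u^\alpha,\qquad S=V(p)-V(F)>0.
\]

Start with $B_0=A$, $\alpha_0=0$ and $W_{-1}=\{0\}$. As long as $B_k$ is nonempty, let $\alpha_k\in B_k$ maximize $b^\alpha$, and define
\begin{gather*}
\varepsilon_k=b^{\alpha_k},\qquad L_k=\{\alpha\in B_k: b^\alpha\text{ is comparable to }\varepsilon_k\},\\
W_k=W_{k-1}+\operatorname{span}_\Q L_k,\qquad B_{k+1}=A\setminus W_k.
\end{gather*}
Then $\varepsilon_{k+1}=o(\varepsilon_k)$. Let $\cA_k$ and $\fm_k$ be the algebra and ideal for the scale $T_k=S/\varepsilon_k$. Since $T_{k-1}=o(T_k)$, we have $\cA_{k-1}\subseteq\cA_k$, and every element of $\fm_{k-1}$ is free at scale $T_k$.

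For a signomial $g$ on $A$, write $g_k$ for the sum of its terms with exponents in $B_k$. The posynomial $p_k$ is controlled at scale $T_k$, because $V(p_k)\le V(p)\le S$. A \emph{$W$-monomial} is a monomial with exponent in $W$. The next lemma extends this control to all rational exponents in $W_k$.

\begin{lemma}[Propagation of control]\label{lem:control}
The following statements hold at scale $T_k$.
\begin{enumerate}
\item[(i)] If $m$ is a $W_k$-monomial, then $1+m$ is controlled. If $m(b)$ is also infinitesimal, then $m/(1+m)\in\fm_k^3$.
\item[(ii)] The sum of $p_k$ and finitely many $W_k$-monomials with values $O(\varepsilon_k)$ at $b$ is controlled.
\item[(iii)] Let $k\ge1$ and $m=(u^{\alpha_k}/\mu)^{\pm1}$, where $\mu$ is a $W_{k-1}$-monomial. If $m(b)$ is infinitesimal, then $m/(2+5m)$ is free.
\end{enumerate}
\end{lemma}

The tail $g_k$ of an element of $\cQ_A$ need not even be positive. It does acquire a supporting monomial after a correction that is negligible at the preceding scale.

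\begin{lemma}[Supporting monomial]\label{lem:support}
Let $g\in\cQ_A$, $\delta>0$ and $B_k\ne\emptyset$. There are $C>0$, $q\in\fm_{k-1}^3$ and a function $\mu$, which is zero or a $W_{k-1}$-monomial with $\mu(b)=O(\varepsilon_k)$, with the following properties. (For $k=0$, take $q=\mu=0$.) Put
\[
P=p_k+\mu,\qquad G=\frac{g_k+\delta p_k+C\mu}{P}+q.
\]
For the exponents $\alpha$ of $P$, put $t_\alpha=u^\alpha/P$ and $\tau_\alpha=t_\alpha(\tau)$, and let $L=\{\alpha:\tau_\alpha>0\}$. Then $\inf G>0$. Furthermore, there are a set $\cF\subset\fm_k$ of free functions and positive weights $(\pi_\alpha)_{\alpha\in L}$ with sum one such that
\[
Q_*=G(\tau)\prod_{\alpha\in L}(t_\alpha/\tau_\alpha)^{\pi_\alpha}
\]
satisfies:
\begin{enumerate}
\item[(i)] $G\ge Q_*$ on the common zero set of $\cF$;
\item[(ii)] $G-Q_*-(g_{k+1}+\delta p_{k+1})/P$ is a sum of squares modulo $\fm_k^3+(\cF)$.
\end{enumerate}
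In (ii), $Q_*$ stands for its second-order Taylor polynomial in the variables $t_\alpha-\tau_\alpha$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:global}. They yield the first inclusion in \eqref{eq:main}.

\begin{theorem}\label{thm:suff}
For every finite $A\subset\R^n$, every signomial in the interior of $\cQ_A$ is GP-representable on $\R^n_{++}$.
\end{theorem}

\begin{proof}
Write $F=g+2\delta_0p$ with $g\in\cQ_A$ and $\delta_0>0$. Letting $s\to\infty$ in \eqref{eq:hyp} gives $g\ge0$, so $F>0$ on $\Omega$. Suppose that $f\notin\cG_A$, and take $(b,v)$ from Lemma~\ref{lem:dual}. We prove the following claim by downward induction on $k$.

\emph{Claim.} For every $\delta>0$ there is a function $H_k$, positive on $\Omega$ unless $B_k$ is empty, such that
\[
V(H_k)\ge-o(S),\qquad H_k-(g_k+\delta p_k)\in p_{k-1}\fm_{k-1}^3.
\]
For $k=0$, the second condition means $H_0=g+\delta p$.

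If $B_k$ is empty, take $H_k=0$. Otherwise take $H_{k+1}$ and the data of Lemma~\ref{lem:support} for the same $\delta$. The function $\psi=H_{k+1}/P$ lies in $\fm_k$. Since $P$ is controlled and $P(b)$ is comparable to $\varepsilon_k$,
\[
V(\psi)=V(H_{k+1})/P(b)-\psi(b)v(P)\ge-o(T_k).
\]

The weights $\pi_\alpha$ may be irrational. Write $\pi$ as a convex combination of nearby positive rational probability vectors. Let $Q$ be the same combination of the corresponding versions of $Q_*$. As a function of $t\in[0,2]^L$, the difference $Q-Q_*$ vanishes together with its gradient at $(\tau_\alpha)$. As the rational vectors approach $\pi$, it tends to zero uniformly, and in $C^2$ near that point. For any $\epsilon>0$ we can therefore arrange that
\[
Q-Q_*\le\epsilon q_L\ \text{ on }[0,2]^L,\qquad q_L=\sum_{\alpha\in L}(t_\alpha-\tau_\alpha)^2.
\]
In particular, the second-order Taylor polynomial of $\epsilon q_L+Q_*-Q$ is a sum of squares.

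Each summand of $Q$ is a multiple of $u^\kappa/P$ with $\kappa\in W_k\cap\operatorname{conv}L$. Here $u^\kappa/P$ is bounded, and $P+u^\kappa$ is controlled by Lemma~\ref{lem:control}(ii). Hence $Q\in\cA_k$. It agrees with its Taylor polynomial modulo $\fm_k^3$, because roots in $1+\fm_k$ are unique modulo $\fm_k^3$. Since $PQ$ is a posynomial, for $C'>\sup Q$ we have
\[
-Q(b)v(P)\le V(Q)\le-V(C'-Q)=O(T_k).
\]

Lemma~\ref{lem:local} now applies to $G+\epsilon q_L$, $Q$ and $\psi$. Remove $\epsilon q_L$ by \eqref{eq:small} and let $\epsilon\to0$. This gives $V(G+\delta)\ge-G(\tau)v(P)-o(T_k)$. By the Leibniz rule and $v(P)\ge0$,
\[
V\bigl(P(G+\delta)\bigr)\ge-o(S).
\]

Set $H_k=UP(G+\delta)$, where $U=1$ if $\mu=0$, and $U=u^{\alpha_{k-1}}/(u^{\alpha_{k-1}}+\mu)$ otherwise. In the latter case, Lemma~\ref{lem:control}(i) gives $v(U)=O(T_{k-1})$ and $1-U\in\fm_{k-1}^3$. Thus $V(H_k)\ge-o(S)$. Since $U\mu=u^{\alpha_{k-1}}(1-U)$, we also have $H_k-(g_k+2\delta p_k)\in p_{k-1}\fm_{k-1}^3$. As $\delta$ was arbitrary, the claim follows.

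The case $k=0$ gives
\[
V(F)\ge V(g+\delta_0p)+\delta_0V(p)\ge\delta_0V(p)-o(S).
\]
But $\delta_0V(p)-V(F)\ge\min\{\delta_0,1\}S$, which is a contradiction.
\end{proof}

\section{Obstructions and Consequences}\label{sec:obst}

We return to real exponents and prove the last inclusion in \eqref{eq:main}. The complete proofs of the two theorems in this section are in Appendix~\ref{app:obst}.

\begin{theorem}\label{thm:nec}
For every finite $A\subset\R^n$, we have $\cG_A^{\exp}\subseteq\cQ_A$.
\end{theorem}

\begin{proof}[Proof sketch]
Lagrange multipliers express the gap between $\log f$ and a tangent plane as a positive combination of terms $E(\cdot)$. Ax's method shows that this identity extends to the positive part of an algebraic variety lying over $\Omega$. A parity argument shows that this positive part covers all of $\Omega$. Hence the tangent monomial lies below $F$ everywhere.
\end{proof}

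\begin{corollary}\label{cor:arith}
Let $p=\sum_{\alpha\in A}x^\alpha$.
\begin{enumerate}
\item[(i)] If $A\subset\Q^n$, then all log-log convex signomials on $A$ outside a null set are GP-representable. In particular, $f+\epsilon p$ is GP-representable for every log-log convex $f$ on $A$ and every $\epsilon>0$.
\item[(ii)] If $A$ is affinely independent over $\Q$, then $\cG_A^{\exp}$ consists of the posynomials.
\end{enumerate}
\end{corollary}

\begin{proof}
In case (i), every $\Q$-affine function is affine, so $\cQ_A=\cL_A$. The boundary of this convex cone is a null set, and $p$ is an interior point. In case (ii), every function on $A$ is $\Q$-affine, so $\cQ_A=\R_+^A$.
\end{proof}

For the example \eqref{eq:example}, derivatives with respect to $\log x$ satisfy
\[
ff''-(f')^2=\sum_{\alpha<\beta}c_\alpha c_\beta(\alpha-\beta)^2x^{\alpha+\beta}\ge\bigl(1-\tfrac{14}{20}\bigr)(x^3+x^{-3}).
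\]
Such an estimate persists for nearby coefficients, so $f_\gamma\in\operatorname{int}\cL_A$. If $\gamma$ is rational, Theorem~\ref{thm:suff} applies. Otherwise the indicator function of $\gamma$ is $\Q$-affine on $A$, and it shows that $f_\gamma\notin\cQ_A$.

On the boundary of $\cQ_A$ there is a further obstruction.

\begin{theorem}\label{thm:flat}
Let $n=1$ and $f\in\cG_A^{\exp}$. If $\log f(e^y)$ minus a tangent line vanishes to exact order $k$ at the point of tangency, then $k$ is a power of two. Consequently, for $h=x+x^{-1}-2$ and large $C$, the Laurent polynomial $C+h^3(h+9)$ is log-log convex but is not in $\cG_A^{\exp}$.
\end{theorem}

Finally, Theorem~\ref{thm:suff} transfers the hardness result of~\cite{ZSV} to the existence of a formulation.

\begin{corollary}\label{cor:hard}
\textsc{GP-Representability} is strongly NP-hard for signomials with rational data.
\end{corollary}

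\begin{proof}
The reduction in~\cite[Theorem~4.3 and Appendix~B.3]{ZSV} produces a positive signomial $f$ with polynomially bounded data and exponents of $\ell_1$-norm $O(\log n)$. Either $f$ is log-log convex, or $g(y)=f(e^y)$ has a point in $[-\frac12,\frac12]^n$ where $g\nabla^2g-\nabla g\nabla g^\top$ has an eigenvalue below $-1/\operatorname{poly}(n)$. On that box, $g$, $p(e^y)$ and their first two derivatives are polynomially bounded. Hence a suitable inverse-polynomial $\epsilon$ preserves the negative eigenvalue for $f+\epsilon p$. By Corollary~\ref{cor:arith}, $f+\epsilon p$ is representable exactly in the first case.
\end{proof}

\section{Conclusion}

For every finite set of real exponents, the closure of the set of GP-representable signomials is $\cQ_A$, and exponential and logarithmic atoms do not enlarge this closure. With rational exponents, a log-log convex signomial can fail to be a geometric program only on the boundary of its cone. Two questions remain open. We have not classified the representable boundary points, and our compactness argument gives no bound on the size of a formulation.

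\appendix

\section{Proofs for Section~\ref{sec:frame}}\label{app:frame}

We use Handelman's theorem~\cite{Han}: a polynomial that is strictly positive on a polytope is a positive combination of products of the affine functions defining its facets.

\subsection{Proof of Lemma~\ref{lem:compare}}

\begin{proof}
The ratios $t_i=m_i/P$ map $\Omega$ into a simplex. The closure of the image is cut out in the simplex by finitely many binomial equations~\cite[Theorem~3.2]{GMS}. Adding a large multiple of the sum of the squares of these binomials makes $h$ positive on the whole simplex, without changing it on $\Omega$. By Handelman's theorem, $h$ is then a positive combination of products of at most $N$ of the $t_i$, for some $N$.

Since $v(t_i)=-v(P)\le0$, superadditivity gives $v(h)\ge-Nv(P)$. For the upper bound, apply this to $C-h$ with $C>\sup h$, and use $V(h)\le-V(C-h)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:squares}}

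\begin{proof}
For a positive function $a$ and $z=1+2a$, we have $1+2a^2=(z+z^{-1})/2+4a^3/z$. Superadditivity gives
\begin{equation}\label{eq:double}
V(1+2a^2)\ge2a(b)\bigl(1-a(b)\bigr)v(1+2a)+\frac{12a(b)^3}{z(b)}v(a).
\end{equation}

We first show that $V(s^2+\eta)\ge-o(T)$ for $s\in\fm$ and real $\eta>0$. Put $\rho=\sqrt{s^2+\eta}$, so that $v(\rho)=O(T)$. Apply \eqref{eq:double} to $a=\rho/(2C)$, where $C>\sup\rho$. Since $1+2a^2\in\cA$, we obtain $V(C+\rho)\le O(T)$. Hence
\[
V(\rho\pm s)\le V(C+\rho)-V(C\mp s)\le O(T).
\]
As $(\rho+s)(\rho-s)=\eta$, it follows that $v(\rho+s)=-v(\rho-s)=O(T)$. Therefore
\[
2V(\rho)\ge V(\rho+s)+V(\rho-s)=2s(b)v(\rho+s)=o(T),
\]
which proves the assertion.

By polarization, each element of $\fm^3$ is a sum of terms $as^2$ with $a,s\in\fm$. Thus $h=\sum a_is_i^2$ with $s_i\in\fm$, $a_i\in\cA$ and $a_i(\tau)\ge0$. Append the functions $a_i-a_i(\tau)$ to the list of the $s_i$, with coefficient zero. Put $q=\sum s_i^2$ and $h'=h+\epsilon q$. At every zero of $h'$ in $\cX$ we have $q=0$, and hence $a_i+\epsilon>0$. For large $K$, the functions
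\[
a_i'=\frac{a_i+\epsilon+Kh'}{1+Kq}
\]
are therefore positive on $\cX$. They satisfy $h'=\sum a_i's_i^2$, so
\[
h+\delta=\sum_i a_i'(s_i^2+\eta)+\Bigl(\frac\delta2-\eta\sum_i a_i'\Bigr)+\Bigl(\frac\delta2-\epsilon q\Bigr).
\]
The Leibniz rule, the first part of the proof and \eqref{eq:small} give
\[
V(h+\delta)\ge-o(T)-C_\epsilon\eta T-C_q\epsilon T.
\]
Let $\eta\to0$ and then $\epsilon\to0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:local}}

\begin{proof}
Let $s_1,\dots,s_J$ be free, and let $h$ be a polynomial that is positive on $\R^J$. Then $v(h(s_1,\dots,s_J))=o(T)$. This follows as in Lemma~\ref{lem:compare}, using Handelman's theorem on the box $\prod_j[-C_j,C_j]$.

By (iv), we can write $G-Q-\psi=\sigma+\sum a_js_j+\rho$. Here $\sigma$ is a sum of squares, $a_j\in\cA$, $s_j\in\cF$, and $\rho$ is a sum of triple products of elements of $\fm$. Let $q$ be the sum of the squares of the factors in these products and of the functions $s_j$, $a_j-a_j(\tau)$, $Q-Q(\tau)$ and $\psi$. Put $s=\sum a_j(\tau)s_j/Q(\tau)$ and $q_0=\sum s_j^2$. For fixed $\epsilon>0$, define
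\[
U_K=\frac1{1-s+s^2+Kq_0},\qquad h_K=G+\epsilon q-U_KQ-\frac\psi{1+Kq}.
\]
The functions $h_K$ are nondecreasing in $K$. Expanding gives
\[
h_K=\sigma+\sum_j\bigl(a_j-a_j(\tau)\bigr)s_j-\bigl(Q-Q(\tau)\bigr)s+KQ(\tau)q_0+\epsilon q+\rho_K,
\]
where $\rho_K\in\fm^3$ and $|\rho_K|\le C_Kq^{3/2}$ on $\cX$. By completing squares, there is $K_0$ such that $h_K-\rho_K-\epsilon q/2$ is a sum of squares for all $K\ge K_0$. Consequently $h_{K_0}\ge0$ on $\{q<c\}$ for some $c>0$. By monotonicity, the same holds for all larger $K$.

The compact set $\{q\ge c,\ G+\epsilon q\le Q\}$ is disjoint from $Z$. Hence finitely many elements of $\cF$ have no common zero on it. Add their squares to $q_0$. This can only increase $h_K$, which remains a sum of squares modulo $\fm^3$.

At each point of $\{q\ge c\}$, the limit of $h_K$ is now positive. It equals $G+\epsilon q$ if $q_0>0$, and $G+\epsilon q-Q$ if $q_0=0$. By compactness, $h_K\ge0$ on $\cX$ for some $K\ge K_0$. Finally,
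\[
G+\delta=U_KQ+\frac\psi{1+Kq}+\Bigl(h_K+\frac\delta2\Bigr)+\Bigl(\frac\delta2-\epsilon q\Bigr).
\]
On the first term, $V$ equals $V(Q)+o(T)$, since $v(U_K)=o(T)$. On the second it is at least $-o(T)$, since $\psi(b)$ is infinitesimal. Apply Lemma~\ref{lem:squares} to the third term and \eqref{eq:small} to the fourth, and let $\epsilon\to0$.
\end{proof}

\section{Proofs for Section~\ref{sec:global}}\label{app:global}

\subsection{Proof of Lemma~\ref{lem:control}}

\begin{proof}
For a monomial $m$, put $\lambda(m)=v(1+m)$. Then $\lambda(m)=\lambda(1/m)\ge0$. If a univariate polynomial $h$ is positive on $[0,\infty)$, the proof of Lemma~\ref{lem:compare}, applied to $h(m)/(1+m)^{\deg h}$, gives
\begin{equation}\label{eq:uni}
|v(h(m))|\le C_h\lambda(m).
\end{equation}
The constant does not depend on $m$. In particular, $\lambda(Km)$ and $\lambda(m^l)$ are at most constant multiples of $\lambda(m)$, for fixed $K>0$ and $l\in\Z$.

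\emph{Step 1: square roots.} If $m(b)\le1/8$, then \eqref{eq:double} gives $\lambda(2m^2)/m(b)^2\ge\frac32\lambda(2m)/m(b)$. Iterating, we obtain an absolute constant $C_0$ such that
\begin{equation}\label{eq:dyadic}
\frac{\lambda(m)}{m(b)}\le C_0\Bigl(\frac23\Bigr)^j\,\frac{\lambda(m^{2^j})}{m(b)^{2^j}}.
\end{equation}

\emph{Step 2: other roots.} Fix an integer $N\ge2$. For monomials $\nu,a$ with values at most one at $b$, we have
\[
(1+\nu a)+\nu(1-a+a^N)+a^N=(1+\nu)(1+a^N).
\]
Superadditivity and \eqref{eq:uni} give
\begin{equation}\label{eq:period}
\lambda(\nu a)\le C_N\bigl(\lambda(\nu)+\lambda(a^N)+\nu(b)\lambda(a)\bigr).
\end{equation}
Choose $J=2^j\ge N$ with $C_0(2/3)^jC_N\le1/2$. We claim that for every monomial $\mu$,
\begin{equation}\label{eq:root}
\lambda(\mu^\vartheta)\le C_\vartheta\lambda(\mu)\qquad\text{whenever }\vartheta\ge J\text{ and }N\vartheta\in\Z.
\end{equation}
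After inverting and rescaling $\mu$ if necessary, we may assume that $m=\mu^{1/N}$ has $m(b)\le1/8$. Let $M$ be the maximum of $\lambda(m^i)/m(b)^i$ over $0\le i<N$. It is attained at some $i>0$. Write $Ji=lN+i'$ with $0\le i'<N$. Apply \eqref{eq:dyadic} to $m^i$, and then \eqref{eq:period} with $\nu=\mu^l$ and $a=m^{i'}$. This gives
\[
M\le\tfrac12M+C\lambda(\mu)/\mu(b)^J.
\]
Thus $\lambda(m^i)\le2C\lambda(\mu)/\mu(b)^J$ for all $0\le i<N$. A second application of \eqref{eq:period}, with $\nu=\mu^l$, $l\ge J$ and $a=m^i$, proves \eqref{eq:root}.

It follows that if $\lambda(\mu^{2^{-j}})=O(T)$ for every $j\ge1$, then $\lambda(\mu^\vartheta)=O(T)$ for every rational $\vartheta$.

\emph{Step 3: rational spans.} Set $\beta_0=0$. Successively choose $\beta_i\in A$ to maximize $b^\beta$ outside the rational span of the previous choices. We can break ties so that each $\alpha_k$ occurs. Then $W_k$ is spanned by the $\beta_i$ in $L_0\cup\dots\cup L_k$. Put $T_{(i)}=S/b^{\beta_i}$. We show by induction that $\lambda=O(T_{(i)})$ on monomials with exponents in the span of $\beta_0,\dots,\beta_i$. The case $i=0$ is trivial.

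Let $m=u^{\beta_i-\beta_{i-1}}$, so that $m(b)\le1$. From $V(u^{\beta_{i-1}}+u^{\beta_i})\le S$ we get $\lambda(m)\le T_{(i-1)}=m(b)T_{(i)}$. For $\gamma=2^{-j}$ with $j\ge1$, apply \eqref{eq:dyadic} to $m^\gamma/8$. This gives
\[
\lambda(m^\gamma)\le c_\gamma\,m(b)^\gamma\,T_{(i)}
\]
with a real constant $c_\gamma$. If $m(b)$ is infinitesimal, we can apply \eqref{eq:dyadic} to $m^\gamma$ itself, and then $c_\gamma\to0$ as $\gamma\to0$.

Let $\mu$ have its exponent in the previous span. Since $V(m^\gamma+\mu^\gamma)\le V((1+m^\gamma)(1+\mu^\gamma))$,
\begin{equation}\label{eq:quot}
\lambda\bigl((m/\mu)^\gamma\bigr)\le\frac{2\bigl(\lambda(m^\gamma)+\lambda(\mu^\gamma)\bigr)}{m(b)^\gamma}\le2c_\gamma T_{(i)}+O\bigl(m(b)^{1-\gamma}T_{(i)}\bigr).
\end{equation}
Every new monomial is a rational power of some $m/\mu$, so Step~2 completes the induction.

This proves the first assertion of (i). For the second, note that $m/(1+m)=t^3/(t^3+(1-t)^3)$, where $t=m^{1/3}/(1+m^{1/3})\in\fm_k$.

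For (ii), add the monomials one at a time. Suppose that $P$ is controlled and contains the term $u^{\alpha_k}$, and that $\mu(b)=O(\varepsilon_k)$. Then $V(u^{\alpha_k}(P+\mu))\le V(P(u^{\alpha_k}+\mu))$. Hence $v(P+\mu)$ is at most a constant multiple of $v(P)+\lambda(\mu/u^{\alpha_k})=O(T_k)$.

\emph{Step 4: freeness.} Let $m$ now be as in (iii). At the step $\beta_i=\alpha_k$, the ratio $b^{\beta_i-\beta_{i-1}}$ is infinitesimal. So \eqref{eq:quot} gives $\lambda(m^\gamma)\le2c_\gamma T_k+o(T_k)$, with $c_\gamma\to0$. The function
\[
h=\frac{1+m}{1+3m}-\frac1{(1+m^\gamma)^3}
\]
is nonnegative, as one checks separately for $m\le1$ and $m\ge1$. It belongs to $\fm_k^3$ by (i). Apply Lemma~\ref{lem:squares} to the first summand in
\[
\frac{2(1+2m)}{1+3m}=(h+1)+\frac1{(1+m^\gamma)^3},
\]
and let $\gamma\to0$. We obtain $\lambda(2m)\ge\lambda(3m)-o(T_k)$. On the other hand, $V(1+2m)\le V(1+5m/2)\le V(1+3m)$. Thus $\lambda(2m)$, $\lambda(5m/2)$ and $\lambda(3m)$ agree up to $o(T_k)$. This says that $v(1\pm m/(2+5m))=o(T_k)$.
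\end{proof}

\subsection{Proof of Lemma~\ref{lem:support}}

\begin{proof}
\emph{Step 1: polynomial curves.} Let $Y'\subseteq\R^r$ be a subspace. Every point in the closure of $e^{Y'}$ in $\cX$ is the limit of $e^{y(\omega)}$, as $\omega\to\infty$, for a polynomial curve $y$ in $Y'$. Indeed, take a sequence $e^{y_j}$ converging to the point. If $(y_j)$ has a bounded subsequence, a constant curve works. Otherwise we may assume that $\|y_j\|\to\infty$ and $y_j/\|y_j\|\to\eta$. Project the sequence to $Y'\cap\eta^\perp$, pass to a subsequence converging in $\cX$, and use induction on the dimension. Adding $\omega^N\eta$, with $N$ large, to the resulting curve gives the required curve.

Fix such a curve $y$ in $Y$ for $\tau$. For $\xi\in\cX$, fix a curve $y'$ in $\R^r$, and let $\Lambda_\xi$ be the space of exponents of the monomials that are finite and positive at $\xi$. Put $\bar y=y-y(0)$ and $\bar y'=y'-y'(0)$. Their entries lie in the vector space $D=\omega\R[\omega]$, ordered by behavior at infinity.

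Let $W\subseteq\Q^r$ be a subspace such that $\kappa\cdot\bar y$ and $\kappa\cdot\bar y'$ have the same sign for every $\kappa\in W$. For a finite set $H\subset\Q^r$, consider the system
\begin{equation}\label{eq:system}
z\in D^r,\qquad \kappa\cdot z=\kappa\cdot\bar y\ \ (\kappa\in W),\qquad \operatorname{sign}(\alpha\cdot z)=\operatorname{sign}(\alpha\cdot\bar y')\ \ (\alpha\in H).
\end{equation}
By Fourier--Motzkin elimination, its solvability depends only on the signs of $\bar y$ on $W$. It is solvable with $\bar y'$ in place of $\bar y$, so it is solvable as written. The same elimination shows that, for $\beta\in\Q^r$, the possible values of $\beta\cdot z$ form an interval with finitely many bounds $\kappa\cdot\bar y$, $\kappa\in W$. Each upper bound satisfies $\beta\cdot\bar y'\le\kappa\cdot\bar y'$.

Let $Z_1\subseteq\cX$ be the set of points that agree with $\tau$ on all $W_{k-1}$-monomials. If $\xi\in Z_1$, there is $z_0\in\R^r$ that agrees with $y(0)$ on $W_{k-1}$ and with $y'(0)$ on $\Lambda_\xi$. When $W\supseteq W_{k-1}$, the curve $y''=z_0+z$ agrees with $y$ on $W_{k-1}$, and the monomials with exponents in $H$ tend along $y''$ to their values at $\xi$.

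Call $\theta$ \emph{admissible} if it is a linear function vanishing on $W_{k-1}$; for $k=0$, allow any affine function. For such $\theta$, \eqref{eq:hyp} gives
\begin{equation}\label{eq:tail}
\sum_{\alpha\in B_k}g_\alpha e^{\alpha\cdot y(\omega)}E(\theta(\alpha))\ge0,
\end{equation}
where $g_\alpha$ are the coefficients of $g$.

\emph{Step 2: positivity.} For $k=0$, we have $G\ge\delta$ because $g\ge0$. Let $k\ge1$, and let $\mathcal M$ be the set of monomials $u^\kappa$ with $\kappa\in W_{k-1}$ and $b^\kappa=O(\varepsilon_k)$. Suppose that $\xi\in Z_1$ and that $p_k/\mu=\infty$ at $\xi$ for all $\mu\in\mathcal M$. We claim that $(g_k/p_k)(\xi)\ge0$.

Choose $\beta\in B_k$ with $(u^\beta/p_k)(\xi)>0$, and use \eqref{eq:system} with $W=W_{k-1}$ and $H=B_k-B_k$. For each upper bound $\kappa$, the ratio $u^\beta/u^\kappa$ is finite at $\xi$. Hence $u^\kappa\notin\mathcal M$, that is, $\kappa\cdot\bar y>\alpha_k\cdot\bar y$. We can therefore choose $z$ with $\beta\cdot z>\alpha_k\cdot\bar y$.

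Apply \eqref{eq:tail} with $\theta(\alpha)=\alpha\cdot(y''-y)$. It bounds $g_k(e^{y''})$ below by $-e^{\alpha_k\cdot y}$ times a polynomial in $\omega$. Since $p_k(e^{y''})/e^{\alpha_k\cdot y}$ grows at least exponentially, the claim follows.

The compact subset of $Z_1$ where $g_k/p_k\le-\delta$ is thus covered by the open sets $\{p_k/\mu<\infty\}$ with $\mu\in\mathcal M$. Take a finite subcover, and let $\mu$ be the monomial in it that is largest at $b$. If the subset is empty, take $\mu=0$. We distinguish two cases.
\begin{description}
\item[Case A:] $k=0$, or no $W_{k-1}$-monomial has value comparable to $\varepsilon_k$ at $b$. Then $L=L_k$.
\item[Case B:] $k\ge1$ and such a monomial exists. Replace $\mu$ by one with coefficient one. Then $L$ consists of $L_k$ and the exponent of $\mu$, which we also denote by $\mu$.
\end{description}
In both cases $(g_k+\delta p_k+C_1\mu)/P$ is positive on $Z_1$ for some $C_1>0$.

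The set $Z_1$ is the common zero set of the functions $m/(1+m)-(m/(1+m))(\tau)$, where $m$ runs over the $W_{k-1}$-monomials. These functions lie in $\fm_{k-1}$. By compactness, a large multiple $q$ of a finite sum of their fourth powers makes $G$ positive on $\cX$ for all $C\ge C_1$.

Let $\cF$ consist of these functions and, in Case A, also of those in Lemma~\ref{lem:control}(iii). For $k=0$, take $\cF=\emptyset$. Let $Z\subseteq Z_1$ be the common zero set of $\cF$.

In Case A with $k\ge1$, every $\xi\in Z$ satisfies $\alpha_k\notin W_{k-1}+\Lambda_\xi$. So there is an admissible function that vanishes on $\Lambda_\xi$ and equals one at $\alpha_k$. Taking $\xi=\tau$, we see that in Case A the constant functions on $L$ are restrictions of admissible functions.

\emph{Step 3: the weights.} Put $w_\alpha=(g_\alpha+\delta)\tau_\alpha$ for $\alpha\in L_k$, and $w_\mu=C\tau_\mu$ in Case B. Their sum is $w=G(\tau)>0$. For fixed admissible $\theta$, passing to the limit in \eqref{eq:tail} gives $\sum_{L_k}g_\alpha\tau_\alpha E(\theta(\alpha))\ge0$.

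Suppose that $\theta$ is nonnegative and nonzero on $L_k$. Applying the last inequality to $-N\theta$ and letting $N\to\infty$, we find that $\sum_{L_k}w_\alpha\theta(\alpha)>0$. By linear programming duality, there are $w'_\alpha>0$ such that
\[
\sigma(\theta):=\sum_{\alpha\in L_k}w_\alpha\theta(\alpha)=\sum_{\alpha\in L_k}w'_\alpha\theta(\alpha)\qquad\text{for all admissible }\theta.
\]
Put $d=\sum_{L_k}w'_\alpha$. In Case A we have $d=w$. In Case B, set $w'_\mu=w-d$. This is positive for large $C$, because $d$ does not depend on $C$. Define $\pi_\alpha=w'_\alpha/w$.

\emph{Step 4: proof of (i).} Let $\xi\in Z$. If $t_\alpha(\xi)=0$ for some $\alpha\in L$, then $Q_*(\xi)=0$ and there is nothing to prove. Otherwise $L-L\subseteq\Lambda_\xi$. The space $W_k$ is spanned by $W_{k-1}$, $L-L$ and, in Case A, $\alpha_k$. By the definition of $Z$, the vectors $\bar y$ and $\bar y'$ therefore have the same signs on $W_k$.

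Use \eqref{eq:system} with $W=W_k$ and with $H$ the set of differences of exponents of $P$. The admissible function $\theta(\alpha)=\alpha\cdot(y''-y)$ is polynomial in $\omega$, and it is independent of $\omega$ on $L$. In Case A we can add any constant to $\theta$ on $L$ without changing the limiting ratios between the terms of $P$. For $k=0$ this is immediate, and for $k\ge1$ we use the function found at the end of Step~2. We use this freedom to arrange that $\sigma(\theta)=0$ in Case A.

There is $\varkappa>0$ with $\varkappa\,t_\alpha(\xi)=\tau_\alpha e^{\theta(\alpha)}$ for all $\alpha\in L$. Divide \eqref{eq:tail} by $P(e^y)$ and let $\omega\to\infty$. For $\alpha\in B_k\setminus L_k$, the terms $e^{\alpha\cdot y}(1+\theta(\alpha))/P(e^y)$ tend to zero. With $\sigma=\sigma(\theta)$, we obtain
\begin{equation}\label{eq:key}
\varkappa\,G(\xi)\ge w+\sigma+\delta\sum_{\alpha\in L_k}\tau_\alpha E(\theta(\alpha)),\qquad
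\varkappa\,Q_*(\xi)=we^{\sigma/w}=w+\sigma+wE(\sigma/w).
\end{equation}
This proves (i) in Case A.

In Case B we take $C$, and hence $w$, large. Step~2 gives $\varkappa\,G(\xi)\ge(C-C_1)\tau_\mu=w-C_2$, where $C_2>0$ is independent of $C$ and $\xi$. There are three ranges of $\sigma$.
\begin{itemize}
\item If $\sigma\le-2C_2$ and $w\ge2C_2$, then $we^{\sigma/w}\le w-C_2$.
\item If $-2C_2\le\sigma\le0$, then $wE(\sigma/w)\le\sigma^2/(2w)$. Moreover, $\sigma^2\le\min\{4C_2^2,\ d^2\max_{L_k}\theta^2\}$, which is at most a fixed multiple of $\sum_{L_k}\tau_\alpha E(\theta(\alpha))$.
\item If $\sigma>0$ and $w\ge d$, then $wE(\sigma/w)\le(d^2/w)E(\max_{L_k}\theta)$.
\end{itemize}
Together with \eqref{eq:key}, these bounds prove (i) for a single sufficiently large $C$.

\emph{Step 5: proof of (ii).} Let $\alpha\in W_k\setminus L$ be an exponent of $P$, and put $m=u^{\alpha-\alpha_k}$. Then $t_\alpha=(t_\alpha+t_{\alpha_k})\,m/(1+m)$ lies in $\fm_k^3$. Work modulo $\fm_k^3+(\cF)$, where $\ell_\alpha=\log(t_\alpha/\tau_\alpha)$ is defined for $\alpha\in L$ by its truncated power series. The expression in (ii) becomes the second-order Taylor polynomial of
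\[
\Delta(\ell)=\sum_{\alpha\in L}w_\alpha e^{\ell_\alpha}-we^{\pi\cdot\ell}.
\]

Suppose that $n\in\Z^L$ satisfies $\sum n_\alpha=0$ and $\sum n_\alpha\alpha\in W_{k-1}$. Then $m=\prod t_\alpha^{n_\alpha}$ is a $W_{k-1}$-monomial, so $m/(1+m)$ is constant in the quotient. Hence $\sum n_\alpha\ell_\alpha=0$ there. These relations define the subspace $\Theta\subseteq\R^L$ spanned by the constants and the restrictions of admissible functions. It therefore suffices to show that the Taylor polynomial of $\Delta$ is a sum of squares of linear forms on $\Theta$.

Every translate $e^z\tau$ with $z\perp W_{k-1}$ lies in $Z$. Applying (i) at these points gives $\Delta\ge0$ on $\Theta$, since adding a constant to $\ell$ only rescales $\Delta$. As $\Delta(0)=0$, the gradient of $\Delta|_\Theta$ vanishes at zero and its Hessian there is positive semidefinite.
\end{proof}

\section{Proofs for Section~\ref{sec:obst}}\label{app:obst}

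\subsection{A factorization of the tangent gap}

\begin{lemma}\label{lem:factor}
Let $f\in\cG_A^{\exp}$ and $\varphi(y)=\log f(e^y)$. Every nonempty open subset of $\R^n$ contains a ball $U$ carrying analytic functions $\zeta_j$ and $a_j>0$, definable in $\R_{\mathrm{an},\exp}$, such that
\begin{equation}\label{eq:factor}
\varphi(y')-\varphi(y)-\nabla\varphi(y)\cdot(y'-y)=\sum_j a_j(y)E\bigl(\zeta_j(y')-\zeta_j(y)\bigr)\qquad(y,y'\in U).
\end{equation}
If $n=1$, we can take $U=(y_0,y_0+\epsilon)$ for any given $y_0$.
\end{lemma}

\begin{proof}
In logarithmic variables $w$, the constraints read $h_i(w)=k_i(w)+\sum_jc_{ij}e^{\ell_j(w)}\le0$, where $k_i,\ell_j$ are affine and $c_{ij}\ge0$. In particular, $\varphi$ is convex. Restrict $w$ to the affine hull of the feasible set. Any $h_i$ that vanishes on the feasible set vanishes on this hull by analyticity, and we discard it. The remaining constraints have a Slater point.

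For each $y$, choose a feasible $w(y)$ over $(y,\varphi(y))$. Let $D_y(w)$ be the affine function that measures height above the tangent plane at $y$. Its minimum over the feasible set is zero, and is attained at $w(y)$. Let $\mu_i(y)\ge0$ be Lagrange multipliers. The function $D_y+\sum\mu_i(y)h_i$ and its gradient vanish at $w(y)$, so
\[
D_y(w)+\sum_i\mu_i(y)h_i(w)=\sum_ja_j(y)E\bigl(\ell_j(w)-\zeta_j(y)\bigr),
\]
where $\zeta_j(y)=\ell_j(w(y))$ and $a_j=e^{\zeta_j}\sum_i\mu_ic_{ij}$.

The structure $\R_{\mathrm{an},\exp}$ is o-minimal and has analytic cell decomposition~\cite{vdDM}. By definable choice, we may assume that $w$ and the $\mu_i$ are analytic, and that each $\mu_i$ has constant sign, on each of finitely many cells. For $y,y'$ in the same cell, complementary slackness gives $\mu_i(y)h_i(w(y'))=0$. Substitute $w=w(y')$ and discard the indices with $a_j=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nec}}

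\begin{proof}
Use the lift $F$ of Section~\ref{sec:lift}. Put $\Phi(\eta)=\log F(e^\eta)$ where $F$ is positive, and $\eta(y)=(\gamma_i\cdot y)_i$. It suffices to show that each ball $U$ of Lemma~\ref{lem:factor} contains a point $y$ such that the tangent monomial of $F$ at $e^{\eta(y)}$ lies below $F$ on $\Omega$. Then \eqref{eq:hyp} holds on a dense subset of $Y$, and hence on $Y$.

\emph{Step 1: differential forms.} Let $\mathcal K$ be the fraction field of the ring of real analytic functions on $U$. For an analytic function $g$, put $\varpi(g)=dg-d(e^g)/e^g$ in the module of K\"ahler differentials of $\mathcal K$ over $\R$. The map $\varpi$ is additive and vanishes on constants. If $g_1,\dots,g_N$ are $\Q$-linearly independent modulo constants, then the $\varpi(g_i)$ are $\mathcal K$-linearly independent. We recall Ax's argument~\cite{Ax}.

Each partial derivative $\partial$ acts on differentials by $a\,dh\mapsto(\partial a)\,dh+a\,d(\partial h)$, and this action annihilates $\varpi(g)$. A shortest linear relation, normalized to have one coefficient equal to one, therefore has constant coefficients. Express these as integer combinations of $\Q$-independent real numbers $c_l$. The relation becomes
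\[
\sum_l c_l\,\frac{d(e^{G_l})}{e^{G_l}}=d\Bigl(\sum_l c_lG_l\Bigr),
\]
where the $G_l$ are nontrivial integer combinations of the $g_i$. By~\cite[Proposition~4]{Ros}, an identity $\sum c_l\,dh_l/h_l=dh$ with $\Q$-independent constants forces every $h_l$ to be algebraic over $\R$. So each $G_l$ is constant, a contradiction.

\emph{Step 2: extension of the identity.} Put
\[
g=(\eta,\varphi,\zeta),\qquad e^g=(u,t,z),\qquad \nu=(-\nabla\Phi(\eta),1,a).
\]
Then \eqref{eq:factor} reads
\begin{equation}\label{eq:split}
\nu(y)\cdot\bigl(g(y')-g(y)\bigr)=\sum_ja_j(y)\Bigl(\frac{z_j(y')}{z_j(y)}-1\Bigr).
\end{equation}
An identity between finite sums of products $h(y)h'(y')$ also holds in the tensor product over $\R$. Applying $h\otimes h'\mapsto h\,dh'$ gives $\sum\nu_i\,dg_i=\sum a_j\,dz_j/z_j$. The algebraic relation $t=F(u)$ gives $dt/t=\sum\partial_i\Phi(\eta)\,du_i/u_i$. Together these yield $\sum\nu_i\varpi(g_i)=0$.

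By Step~1, each $\nu(y)$ lies in the real span of the integer vectors $n$ for which $n\cdot g$ is constant. Hence both sides of \eqref{eq:split} vanish.

Let $X$ be the real Zariski closure of $e^{g(U)}$, which is irreducible, and let $X^+$ be its positive part. The binomial relations given by the vectors $n$ hold on $X^+$. So do the relation $t=F(u)$ and the affine relations in $z$ given by the right side of \eqref{eq:split}. Thus, for $(u,t,z)=e^{g(y)}$ and every $(u',t',z')\in X^+$, we have $t'=F(u')$ and
\begin{equation}\label{eq:ext}
\log\frac{t'}t-\nabla\Phi(\log u)\cdot\log\frac{u'}u=\sum_ja_j(y)E\Bigl(\log\frac{z_j'}{z_j}\Bigr)\ge0.
\end{equation}
It remains to show that the projection $\operatorname{pr}:X^+\to\Omega$ is surjective.

\emph{Step 3: parity.} The functions $u_i=e^{\gamma_i\cdot y}$ are algebraically independent. Hence $X$ is nonsingular and $\operatorname{pr}$ is a submersion on a nonempty Zariski open subset of $X$. Choose $y$ so that $\xi=e^{g(y)}=(u,t,z)$ lies in this subset. By \eqref{eq:ext}, $\xi$ is the only point of $X^+$ over $u$. So $\operatorname{pr}$ is a local diffeomorphism at $\xi$.

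Suppose that $u'\in\Omega$ is not in the image. Near $\xi$, the preimage in $X$ of the line through $u$ and $u'$ is a smooth semialgebraic arc. Let $\Gamma$ be its Zariski closure, a real algebraic curve lying over that line. Let $\Gamma_0$ be the positive part of $\Gamma$ over the segment $[u,u']$. On $\Gamma_0$, the coordinate $t$ is bounded above by the maximum of $F$ on the segment. Then \eqref{eq:ext} bounds the logarithms of all coordinates, so $\Gamma_0$ is compact.

Thus $\Gamma_0$ is a finite graph in which $\xi$ has degree one. All its other points lie over the open segment. They have even degree, because a real algebraic curve has an even number of half-branches at every point~\cite[Theorem~9.5.7]{BCR}. A finite graph cannot have exactly one vertex of odd degree.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:flat}}

\begin{proof}
After rescaling $x$ and dividing $f$ by a monomial, we have $\varphi(y)\sim cy^k$ at zero, with $c>0$. Suppose that $k$ is not a power of two, and use \eqref{eq:factor} on $(0,\epsilon)$. Fixing $y$ and letting $y'\to0$ shows that the $\zeta_j$ are bounded near zero. Being definable, they converge, and we may subtract their limits.

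Consider the real span of $1$, $y$, $\varphi$, the $\zeta_j$ and the $E(\zeta_j)$. The ratio of any two nonzero elements has a limit in $[-\infty,\infty]$ at $0^+$. By elimination, the span therefore has a basis containing $1,y,\varphi$ whose elements have distinct orders of magnitude at $0^+$. Define a linear map $\Pi$ on this basis. It fixes $1$, multiplies an element of order $y^{2^i}$ by $2^{3^i-1}$ for each integer $i\ge0$, and halves all other elements. In particular, $\Pi y=y$ and $\Pi\varphi=\varphi/2$.

For a nonzero $h$ in the span, $\Pi h/h$ tends to the multiplier assigned to the order of $h$. If $\zeta\to0$, the multiplier for the order of $\zeta^2$ strictly exceeds the square of the multiplier for the order of $\zeta$. Since $E(\zeta)\sim\zeta^2/2$, we get $\Pi E(\zeta_j)\ge E(\Pi\zeta_j)$ near zero. Equivalently, $\Pi e^{\zeta_j}\ge e^{\Pi\zeta_j}$ there. Apply $\Pi$ to \eqref{eq:factor} in the variable $y'$, and then set $y'=y$. For small $y>0$, this gives
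\[
-\tfrac12\varphi(y)\ge\sum_ja_j(y)E\bigl((\Pi\zeta_j)(y)-\zeta_j(y)\bigr)\ge0,
\]
a contradiction.

For the example, regard $g=h^3(h+9)$ as an even function of $y=\log x$. It vanishes to order six at zero, and $g''>0$ elsewhere. As $y\to\infty$, we have $g=e^{4y}(1+e^{-y}+O(e^{-2y}))$, so $gg''-(g')^2\ge0$ outside a compact interval. On that interval, $(g')^2/g''$ is bounded. Hence $(C+g)g''-(g')^2\ge0$ everywhere for large $C$. The order of contact at zero is six.
\end{proof}

\end{document}
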